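# Limit Laws of Kernel Regression Estimates and Sums for $\tilde\rho$-mixing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all subsequential limit laws of the normalized, undersmoothed Nadaraya–Watson estimate at a point. The observations are identically distributed, satisfy standard local regularity conditions, and have $\tilde\rho(1)\le\rho<1$; no decay of the mixing coefficients is assumed. The limit laws are exactly those of the centred variables $Z$ such that, with $G$ an independent standard normal variable, the two coordinates of every rotation of $(Z,G)$ have maximal correlation at most $\rho$. The same answer holds for normalized sums with finite variance. These laws lie within Kolmogorov distance $C\rho$ of the standard normal law, and this order is sharp.

For strictly stationary observations with $\tilde\rho(1)<1$, the subsequential limit laws are, up to convolution with a normal law, the centred laws that satisfy a Poincaré inequality. We also construct strictly stationary sequences with arbitrarily small $\tilde\rho(1)$ whose normalized sums have the same non-normal law for every $n$.

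**Keywords:** Kernel estimate, Regression, $\tilde\rho$-mixing, Central limit problem, Poincaré inequality.

**Mathematics Subject Classification:** 60F05, 60G10, 62G08, 62G20.

## 1. Introduction

Let $(X_t,Y_t)_{t\ge1}$ be identically distributed pairs in $\mathbb R^d\times\mathbb R$. The estimate of $r(x)=E(Y_1\mid X_1=x)$ due to Nadaraya (1964) and Watson (1964) is

$$r_n(x)=\sum_{t=1}^nY_tK\big(h_n^{-1}(x-X_t)\big)\Big/\sum_{t=1}^nK\big(h_n^{-1}(x-X_t)\big),\qquad 0/0=0 .$$

Arfi (2011) studied its consistency under $\tilde\rho$-mixing. This condition asks only that one interlaced maximal correlation $\tilde\rho(k)$ be less than one. To attach an error probability to the estimate, one also needs its limit law.

That law is normal for independent data (Schuster, 1972) and for strongly mixing data under suitable conditions (Robinson, 1983). Under $\tilde\rho$-mixing alone, moment inequalities and strong laws keep their classical form; see Bryc and Smoleński (1993) and Peligrad and Gut (1999). The central limit theorems assume more. Bradley (1992) requires $\tilde\rho(k)\to0$, while Peligrad (1996) and Utev and Peligrad (2003) add strong mixing. Counterexamples are known under other dependence conditions, for instance in Bradley and Pruss (2009) and Bradley (2024). We know of no earlier description of the limit laws under $\tilde\rho$-mixing alone.

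This paper gives that description, for the kernel estimate and for ordinary sums. It is exact for identically distributed observations. For stationary observations it holds up to a normal convolution factor.

## 2. Preliminaries and Assumptions

Write $\rho(\mathcal A,\mathcal B)$ for the maximal correlation of two $\sigma$-fields or random elements. For a finite or infinite sequence, let $\mathcal F_S$ be generated by the terms with index in $S$, and put

$$\tilde\rho(k)=\sup\{\rho(\mathcal F_S,\mathcal F_{S'}):\ S,S'\text{ finite},\ \operatorname{dist}(S,S')\ge k\}.$$

Allowing infinite sets does not change this number.

**Definition 2.1.** A sequence is *$\tilde\rho$-mixing* when $\tilde\rho(k)<1$ for some $k$.

We use five known facts.

**F1** (Bradley, 1992). If $\tilde\rho(1)\le\rho<1$ and $\xi_t$ is a square integrable function of the $t$-th term, then
$$\operatorname{Var}\sum\xi_t\le\frac{1+\rho}{1-\rho}\sum\operatorname{Var}\xi_t.$$
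If only $\tilde\rho(k)\le\rho$, splitting into residue classes gives $k$ times this bound.

**F2** (Csáki and Fischer, 1963). If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$ are independent, then $\rho(\bigvee\mathcal A_j,\bigvee\mathcal B_j)=\sup_j\rho(\mathcal A_j,\mathcal B_j)$.

**F3.** If $\mathcal A,\mathcal B$ are conditionally independent given $\mathcal H$, then $\rho(\mathcal A,\mathcal B)\le\rho(\mathcal A,\mathcal H)\rho(\mathcal B,\mathcal H)$. If $\operatorname{Var}E(g\mid\mathcal H)\le C\,E\operatorname{Var}(g\mid\mathcal H)$ for all bounded $\mathcal A$-measurable $g$, then $\rho(\mathcal A,\mathcal H)^2\le C/(1+C)$.

**F4.** An upper bound on the maximal correlation of two random vectors passes to joint weak limits, since bounded continuous test functions suffice.

**F5** (Bradley, 1997; see also Bradley, 2005, Theorem 3.3). Suppose a stationary Markov chain with marginal law $\pi$ satisfies $P^m(y,\cdot)\ge c\pi$ for all $y$, for some $m$ and some $c>0$. Then $\tilde\rho(k)\to0$.

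In the **regression problem** we fix $x\in\mathbb R^d$ and assume the following.

**A1** The pairs $(X_t,Y_t)$ are identically distributed and form a $\tilde\rho$-mixing sequence.

**A2** $X_1$ has a density $f$ that is continuous and positive at $x$.

**A3** Near $x$, the function $r$ is Lipschitz and $E(|Y_1|^b\mid X_1=u)$ is bounded for some $b>2$. The function $v(u)=\operatorname{Var}(Y_1\mid X_1=u)$ is continuous and positive at $x$.

**A4** $K$ is a bounded probability density vanishing outside the unit ball.

**A5** $nh_n^d\to\infty$ and $nh_n^{d+2}\to0$.

We use the normalization of the independent case:

$$T_n=\Big(\frac{nh_n^df(x)}{v(x)\int K^2}\Big)^{1/2}\big(r_n(x)-r(x)\big).$$

In the **sum problem**, $(Y_t)$ is an identically distributed $\tilde\rho$-mixing sequence with mean $0$ and variance $1$, and $T_n=n^{-1/2}(Y_1+\dots+Y_n)$.

In both problems, a *limit law* means a weak limit of the laws of $T_n$ along a subsequence. These laws are tight, by F1 and Lemma 4.1 below.

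Let $\gamma,\Phi,\varphi$ denote the standard normal law, distribution function and density.

**Definition 2.2.** For independent $Z\sim\nu$ and $G\sim\gamma$, put

$$U_\theta=Z\cos\theta+G\sin\theta,\qquad V_\theta=Z\sin\theta-G\cos\theta,\qquad R(\nu)=\sup_{0<\theta<\pi/2}\rho(U_\theta,V_\theta).$$

Let $\mathcal L(\rho)$ be the set of centred laws with $R(\nu)\le\rho$.

Thus $R$ measures the failure of the independence property by which Kac (1939) characterized the normal law.

The Poincaré constant $C_P(\nu)$ is the least $C\in[0,\infty]$ such that $\operatorname{Var}_\nu g\le C\int g'^2d\nu$ for all bounded $C^1$ functions $g$. The Poincaré inequality tensorizes and implies an exponential moment. Finiteness of $C_P$ is preserved by convolution, and by a change of density bounded above and away from zero. The letter $C$ denotes constants that may change from line to line.

## 3. Main Results

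**Theorem 3.1.** *Let $0\le\rho<1$. The following hold in both problems.*

*(a) A law $\nu$ is a limit law for some sequence with $\tilde\rho(1)\le\rho$ if and only if $\nu\in\mathcal L(\rho)$.*

*(b) If $\lim_k\tilde\rho(k)\le\rho$, then every limit law is that of $cZ$, where $c\ge0$ and the law of $Z$ belongs to $\mathcal L(\rho)$.*

In the construction for (a), one may prescribe $f$, $r$, $K$ and $(h_n)$, and each error $Y_t-r(X_t)$ is standard normal and independent of $X_t$.

**Theorem 3.2.** *Let $0\le\rho<1$.*

*(a) If $\nu\in\mathcal L(\rho)$, then $C_P(\nu*\gamma)\le2/(1-\rho)$.*

*(b) If $\nu_0$ is centred and $C_P(\nu_0)\le2\rho/(1-\rho)$, then $\nu_0*\gamma\in\mathcal L(\rho)$.*

*(c) There are absolute constants $c,C>0$ such that*
$$c\rho\le\sup_{\nu\in\mathcal L(\rho)}\ \sup_z\big|\nu(-\infty,z]-\Phi(z)\big|\le C\rho .$$

*(d) If $\mu$ has compact support and $0\le a<1$, then $R((1-a)\gamma+a\mu)<1$. This number tends to $0$ as $a\to0$.*

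Taking $\nu_0$ normal in (b) shows that the constant in (a) is sharp. By (c), when $\tilde\rho(1)\le\rho$, the worst asymptotic coverage error of the classical intervals based on $T_n$ has order $\rho$. Also $\mathcal L(0)=\{\gamma\}$, so Theorem 3.1(b) recovers the normality of limit laws when $\tilde\rho(k)\to0$. By (d), limit laws can have atoms or singular parts at every level $\rho>0$.

**Theorem 3.3.** *In either problem, call a law a stationary limit law if it is a limit law for a strictly stationary sequence with $\tilde\rho(1)<1$.*

*(a) If $\nu_0$ is centred, $C_P(\nu_0)<\infty$ and $s>1$, then $\nu_0*N(0,s^2)$ is a stationary limit law. In the regression problem the $X_t$ can be taken independent.*

*(b) For a centred law $\nu$, the law $\nu*N(0,s^2)$ is a stationary limit law for some $s$ if and only if it has a finite Poincaré constant for some $s$.*

*(c) Stationary limit laws have no atoms.*

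Centred laws with finite Poincaré constant are weakly dense among all laws on $\mathbb R$, and $\nu_0$ may be dilated freely. Hence the rescaled stationary limit laws are weakly dense too. Part (c) shows that the stationary class is strictly smaller than the class in Theorem 3.1. We do not determine the stationary class exactly.

**Theorem 3.4.** *For every $\rho>0$ there is a strictly stationary, uncorrelated sequence $(Y_t)$ with mean $0$, variance $1$, all moments finite and $\tilde\rho(1)\le\rho$, such that $Y_1$ is not normal and*
$$n^{-1/2}(Y_1+\dots+Y_n)\overset{d}{=}Y_1\qquad\text{for every }n.$$

## 4. Preliminary Results

In the regression problem put

$$w_n(u)=\frac{K(h_n^{-1}(x-u))}{(nh_n^df(x)\int K^2)^{1/2}},\qquad \xi_{nt}=\frac{w_n(X_t)\,(Y_t-r(X_t))}{\sqrt{v(x)}}.$$

In the sum problem put $w_n\equiv n^{-1/2}$ and $\xi_{nt}=n^{-1/2}Y_t$; the design then plays no role. In both cases $\|w_n\|_\infty\to0$ and $nEw_n(X_1)^2\to1$.

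Call a triangular array *standard* if its terms are centred, the sum of the variances in a row tends to $1$, and Lindeberg's condition holds.

**Lemma 4.1.** *The array $(\xi_{nt})_{t\le n}$ is standard, and $T_n-\sum_{t\le n}\xi_{nt}\to0$ in probability.*

**Lemma 4.2.** *Suppose that the rows of a standard array satisfy $\limsup_n\tilde\rho(1)\le\rho<1$ and that the row sums converge in law to $\nu$. Then $\nu\in\mathcal L(\rho)$.*

**Lemma 4.3.** *Let $0<\rho<1$ and $\nu\in\mathcal L(\rho)$. For large $n$ there are rows $(X_{nt},e_{nt})_{t\le n}$ with $\tilde\rho(1)\le\rho$, in which each pair has law $f(u)du\otimes\gamma$, such that $\sum_tw_n(X_{nt})e_{nt}$ converges in law to $\nu$.*

The stationary constructions use a hidden signal. Take an integer $L\ge2$ and a law $\lambda$. Let $(\tau_i)_{i\in\mathbb Z}$ be a stationary renewal process with gaps uniform on $[L,3L]$. Give the *tiles* $[\tau_i,\tau_{i+1})$ independent marks $Z_i\sim\lambda$ and $Z_i'$ uniform on $[-1,1]$. Define the stationary process

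$$\Theta(u)=\begin{cases}Z_i',&\tau_i\le u<\tau_i+1,\\ Z_i,&\tau_i+1\le u<\tau_{i+1}.\end{cases}$$

Let $\mathcal H$ be the $\sigma$-field generated by the marked tiles.

**Lemma 4.4.** *Let $\nu_1=\nu_0*N(0,s_1^2)$, where $\nu_0$ is centred, $C_P(\nu_0)<\infty$ and $s_1>0$. There are $L$ and a law $\lambda$, with positive density and $C_P(\lambda)<\infty$, for which $\int_0^1\Theta(u)\,du$ has law $\nu_1$. In particular, $\Theta(u)$ is centred and has all moments.*

**Lemma 4.5.** *Fix $\Theta$ as in Lemma 4.4, and fix $\sigma>0$ and $M<\infty$. Let $G_t\sim\gamma$ and $B_t\sim\mathrm{Bernoulli}(q)$ be mutually independent and independent of $\mathcal H$. Put*
$$O_t=\big(B_t,\ \sigma G_t+aB_t\Theta(t/n)\big),\qquad t\in\mathbb Z.$$
*There is $\rho_0<1$ such that $\rho(\mathcal H,O)\le\rho_0$ for all $n,q,a$ with $nqa^2\le M$. By F3, the sequence $O$ then has $\tilde\rho(1)\le\rho_0^2$.*

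## 5. Proofs

**Proof of Lemma 4.1.**

The sum problem is immediate. In the regression problem, a change of variables gives $nE\xi_{n1}^2\to1$ and $nE|\xi_{n1}|^b=O((nh_n^d)^{1-b/2})\to0$.

The estimate $f_n(x)=(nh_n^d)^{-1}\sum_tK(h_n^{-1}(x-X_t))$ has mean tending to $f(x)$. Its variance is $O((nh_n^d)^{-1})$ by F1. Since $K\ge0$ and $r$ is Lipschitz, on the event $f_n(x)>0$ we have

$$T_n=\frac{f(x)}{f_n(x)}\sum_t\xi_{nt}+O\big((nh_n^{d+2})^{1/2}\big).$$

The sum is bounded in $L^2$ by F1, and the claim follows. ∎

**Proof of Lemma 4.2.**

We split the indices at random, a device used for moment bounds by Bradley (1992) and Bryc and Smoleński (1993). Write $(\xi_t)$ for the $n$-th row and $(\xi_t')$ for an independent copy, with sums $S_n$ and $S_n'$. By F1, $S_n$ is bounded in $L^2$, so $\nu$ is centred.

In probability,

$$\max_t|\xi_t|\to0,\qquad\sum\xi_t^2\to1,\qquad\sum\xi_t\xi_t'\to0.\tag{5.1}$$

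The first limit follows from Lindeberg's condition. For the second, $\sum\xi_t^21_{\{|\xi_t|\le\epsilon\}}$ has mean tending to $1$ and, by F1, variance at most $C\epsilon^2$; the remaining terms tend to $0$ in $L^1$. For the third, F1 applied conditionally on $\xi'$ gives $E(\sum\xi_t\xi_t')^2\le C\sum(E\xi_t^2)^2\to0$.

Fix $\theta\in(0,\pi/2)$. Let the $\beta_t$ be independent Bernoulli variables with mean $\cos^2\theta$, independent of both rows. Put

$$G_n=\frac{\sum(\beta_t-\cos^2\theta)\xi_t}{\sin\theta\cos\theta},$$

and define $G_n'$ from $\xi'$ with the same $\beta_t$. By (5.1) and the central limit theorem applied conditionally on both rows, $(S_n,S_n',G_n,G_n')$ converges in law to $\nu\otimes\nu\otimes\gamma\otimes\gamma$. Now

$$U_n:=\frac{\sum\beta_t\xi_t}{\cos\theta}=S_n\cos\theta+G_n\sin\theta,\qquad V_n:=\frac{\sum(1-\beta_t)\xi_t}{\sin\theta}=S_n\sin\theta-G_n\cos\theta .$$

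Let $g,\tilde g$ be bounded and continuous, and define $U_n'$ from $\xi'$. Then

$$\operatorname{Var}E(g(U_n)\mid\beta)=\operatorname{Cov}(g(U_n),g(U_n'))\to0 .$$

Given $\beta$, the variables $U_n$ and $V_n$ depend on disjoint parts of the row. Decomposing their covariance by conditioning on $\beta$ therefore gives

$$\operatorname{Cov}(g(U_n),\tilde g(V_n))\le\rho\big(\operatorname{Var}g(U_n)\operatorname{Var}\tilde g(V_n)\big)^{1/2}+o(1).$$

Letting $n\to\infty$ yields $\rho(U_\theta,V_\theta)\le\rho$. ∎

**Proof of Lemma 4.3.**

*Step 1: the errors.* For a vector $w$ with Euclidean norm $|w|\le1$, let $Q_w$ be the law of $\eta=wZ+\Gamma$, where $Z\sim\nu$ and $\Gamma\sim N(0,I-ww^\top)$ are independent. It has three properties.

- (i) The subvector $\eta_S$ has law $Q_{w_S}$.
- (ii) The variable $\langle w,\eta\rangle$ has the law of $|w|^2Z+|w|(1-|w|^2)^{1/2}G$.
- (iii) $\rho(\eta_S,\eta_{S^c})\le R(\nu)$.

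The first two follow from the definition. For (iii), property (i) lets us add a coordinate and assume $|w|=1$, say $|w_S|=\cos\theta$. Apply orthogonal maps within $S$ and within $S^c$ that send $w_S$ and $w_{S^c}$ to coordinate axes. The two subvectors become $U_\theta$ and $V_\theta$, together with normal coordinates independent of each other and of $(U_\theta,V_\theta)$. Now use F2.

*Step 2: the design.* Let $X_1',\dots,X_n'$ be independent with density $f$. Put

$$a_t=w_n(X_t')^2,\qquad m=E\sum a_t\to1,\qquad\epsilon=\|w_n\|_\infty^{1/2}\to0,\qquad\delta=m\|w_n\|_\infty\to0.$$

We will condition on $D=\{\sum a_t\le m+2\epsilon\}$. We claim that the conditioned design has $\tilde\rho(1)=O(\sqrt\delta)$. In this step $P$ and $E$ refer to the unconditioned law.

Let $D_S=\{\sum_S(a_t-Ea_t)\le\epsilon\}$ and $S'=S^c$. Chebyshev's inequality gives $P(D_S^c)\le\delta$, and

$$D_S\cap D_{S'}\subset D\subset D_S\cup D_{S'}.$$

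Let $g(X_S')$ and $\tilde g(X_{S'}')$ have mean $0$ and variance $1$ given $D$. Write $g_1=g1_{D_S}$ and $g_2=g-g_1$, and split $\tilde g$ in the same way using $D_{S'}$. By independence, $Eg_1^2$ and $E\tilde g_1^2$ are at most $1/(1-\delta)$. We have $g_2\tilde g_21_D=0$, and

$$|Eg_2\tilde g_11_D|\le(E\tilde g_1^21_{D_S^c})^{1/2}=O(\sqrt\delta).$$

The same bound holds for $g_1\tilde g_2$. Finally, $Eg_1\tilde g_11_D=Eg_1\,E\tilde g_1$, and $Eg1_D=0$ gives

$$|Eg_1|\,P(D_{S'})=\big|Eg1_{D\setminus(D_S\cap D_{S'})}\big|\le\sqrt{2\delta}.$$

The claim follows.

*Step 3: the pairs.* From now on $X'$ has the conditioned law. Put $w_t=w_n(X_t')/\sqrt{m+2\epsilon}$, so that $|w|\le1$ and $|w|\to1$ in probability. Given $X'$, draw $\eta$ from $Q_w$. By (ii), $\sum w_t\eta_t$ converges in law to $\nu$.

Let $g$ and $\tilde g$ be square integrable functions of the pairs $(X_t',\eta_t)$ indexed by $S$ and $S^c$. By (i), their conditional means given $X'$ depend only on $X_S'$ and $X_{S^c}'$ respectively. For large $n$, (iii) and Step 2 therefore bound $\operatorname{Cov}(g,\tilde g)$ by

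$$\rho\big(E\operatorname{Var}(g\mid X')\,E\operatorname{Var}(\tilde g\mid X')\big)^{1/2}+\rho\big(\operatorname{Var}E(g\mid X')\operatorname{Var}E(\tilde g\mid X')\big)^{1/2}.$$

By the Cauchy–Schwarz inequality this is at most $\rho(\operatorname{Var}g\operatorname{Var}\tilde g)^{1/2}$. So the row of pairs has $\tilde\rho(1)\le\rho$.

*Step 4: the marginals.* We modify each pair separately, using independent auxiliary variables. By F2 this does not increase $\tilde\rho(1)$.

Given $X'$, the variable $\eta_t$ has the continuous law of $w_tZ+(1-w_t^2)^{1/2}G$. Let $e_t$ be its monotone transform to the law $\gamma$. Then $e_t$ is a function of $(X_t',\eta_t)$ and is independent of $X'$. The difference $e_t-\eta_t$ has conditional mean $0$. Its conditional variance is at most $Cw_t^2$, because the monotone coupling is optimal in $L^2$. Here $EZ^2<\infty$ by Theorem 3.2(a), whose proof uses none of the lemmas. By F1, $\sum w_t(e_t-\eta_t)\to0$ in $L^2$.

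In the sum problem $D$ is certain, and the proof is complete. In the regression problem, $X_t'$ has density $\ell f$, where $\ell(u)=P(D\mid X_t'=u)/P(D)$ is computed under the unconditioned law. Both probabilities lie in $[1-\delta,1]$ for large $n$, so $\ell\to1$ uniformly. Moreover, $\ell$ is constant outside the ball $\mathbb B$ of centre $x$ and radius $h_n$. Since $\int(\ell-1)f=0$,

$$\int|\ell-1|f\le2\int_{\mathbb B}|\ell-1|f=o(h_n^d).$$

A maximal coupling thus turns $X_t'$ into a variable $X_t$ with density $f$ and $P(X_t\ne X_t')=o(h_n^d)$. The pair $(X_t,X_t')$ is independent of $e_t$. By F1,

$$E\Big(\sum\big(w_n(X_t)-w_n(X_t')\big)e_t\Big)^2\le Cn\|w_n\|_\infty^2\,o(h_n^d)\to0 .$$

The row $(X_t,e_t)$ has all the required properties. ∎

**Proof of Lemma 4.4.**

For a law $\mu$, let $\mathsf A\mu$ be the law of $UZ+(1-U)Z'$. Here $Z\sim\mu$, $U$ is uniform on $[0,1]$, $Z'$ is uniform on $[-1,1]$, and the three are independent. The map $\mathsf A$ is linear and positive.

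The origin lies within distance $1$ of a renewal point with probability $1/L$. On this event $\int_0^1\Theta$ has law $\mathsf A\lambda$, and otherwise it has law $\lambda$. We must therefore solve

$$(1-1/L)\lambda+(1/L)\mathsf A\lambda=\nu_1.\tag{5.2}$$

We first show that $\mathsf A\nu_1\le C_1\nu_1$ for some $C_1$. Let $p_1$ be the density of $\nu_1$, let $y$ exceed a median of $\nu_0$, and put $a^2=2C_P(\nu_0)+1$. The function $g(z)=\min((z-y)_+,a)$ vanishes with probability at least $1/2$, so $\operatorname{Var}g\ge\frac12Eg^2$. Applying the Poincaré inequality to smooth approximations of $g$ gives

$$\nu_0(y+a,\infty)\le\nu_0[y,y+a].$$

On $[-a/s_1,\infty)$ the ratio $(1-\Phi)/\varphi$ is bounded, and on $[-a/s_1,0]$ the function $\varphi$ is bounded below. Hence

$$\nu_1(y,\infty)\le\int_{z\le y+a}\Big(1-\Phi\Big(\frac{y-z}{s_1}\Big)\Big)\nu_0(dz)+\nu_0[y,y+a]\le Cp_1(y).$$

For $y\ge2$, the density of $\mathsf A\nu_1$ at $y$ is $E[1_{\{Z>y\}}/(Z-Z')]\le\nu_1(y,\infty)$. This settles the right tail, and the left tail is treated in the same way. On compact sets $p_1$ is bounded below, while conditioning on $U$ bounds the density of $\mathsf A\nu_1$ by $\max(2\sup p_1,1)$. So $\mathsf A\nu_1\le C_1\nu_1$.

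Choose $L$ so that $\beta=1/(L-1)$ satisfies $\beta C_1\le1/3$, and put

$$\lambda=(1+\beta)\sum_{j\ge0}(-\beta\mathsf A)^j\nu_1 .$$

This measure has mass $1$, solves (5.2), and satisfies $\frac12\nu_1\le\lambda/(1+\beta)\le\frac32\nu_1$. Thus it has a positive density and a finite Poincaré constant. ∎

**Proof of Lemma 4.5.**

Let $g$ be a bounded function of $O$, and let $F=E(g\mid\mathcal H)$. By F3 it suffices to prove

$$\operatorname{Var}F\le C\,E\operatorname{Var}(g\mid\mathcal H),\tag{5.3}$$

with $C$ independent of $n,q,a$ and $g$.

*Step 1: reduction to a bounded interval.* For $j\in\mathbb Z$, let $\zeta_j$ record the marks of the tile containing $j$ and its endpoints relative to $j$. This is a stationary Markov chain, and it generates $\mathcal H$.

The fourfold convolution of the gap density is continuous and positive on $(4L,12L)$. So the renewal density is bounded below on $[5L,11L]$. The first renewal after $0$ lies in $(0,3L]$, and the last one before $11L$ lies in $(8L,11L]$. It follows that $P^{11L}(y,\cdot)\ge c\pi$ for all states $y$. By F5, there is $k$ for which this chain has $\tilde\rho(k)\le1/2$.

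Put $S=2k\mathbb Z$ and $S'=S+k$. On centred variables, the sum of the two projections $E(\cdot\mid\zeta_S)$ and $E(\cdot\mid\zeta_{S'})$ has norm at most $3/2$. Hence

$$\operatorname{Var}F\le2E\operatorname{Var}(F\mid\zeta_S)+2E\operatorname{Var}(F\mid\zeta_{S'}).$$

The two terms are treated alike, so we consider the first.

Let $I_i=(2ki,2k(i+1))$, and let $H_i$ be the list of marked tiles contained in $I_i$. Given $\zeta_S$, the $H_i$ are independent by the Markov property. The Efron–Stein inequality gives

$$E\operatorname{Var}(F\mid\zeta_S)\le\sum_iE\operatorname{Var}_iF,$$

where $\operatorname{Var}_i$ integrates over $H_i$ alone.

Let $O^i=(O_t:t/n\in I_i)$ and $g_i=E(g\mid\mathcal H,O^i)$. Given $\mathcal H$, the groups $O^i$ are independent, so the variables $g_i-F$ are orthogonal projections of $g-F$ onto mutually orthogonal subspaces. Therefore

$$\sum_i\operatorname{Var}(g_i\mid\mathcal H)\le\operatorname{Var}(g\mid\mathcal H).$$

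Now freeze $\zeta_S$ and all $H_j$ with $j\ne i$. The conditional law of the observations outside $O^i$ does not involve $H_i$. So $g_i$ is a function of $O^i$ alone, and $F=E(g_i\mid H_i)$. To obtain (5.3), it remains to prove, uniformly in the frozen variables, that

$$\operatorname{Var}F\le C\mathcal D,\qquad\text{where }\mathcal D=E\operatorname{Var}(g_i\mid H_i).\tag{5.4}$$

*Step 2: the marks.* Write $H_i=(\mathcal T,z)$, where $\mathcal T$ lists the positions of the tiles and $z$ lists their marks. There are at most $2k$ marks. Given $\mathcal T$, they are independent with their original laws.

The score of $O^i$ with respect to one mark is $\sigma^{-1}a\sum B_tG_t$, summed over the times at which that mark acts. These scores are orthogonal, and each has variance at most $2kM/\sigma^2$. Differentiating under the integral and using Bessel's inequality, we get

$$|\nabla_zF|^2\le2kM\sigma^{-2}\operatorname{Var}(g_i\mid H_i).$$

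The tensorized Poincaré inequality then gives

$$E\operatorname{Var}(F\mid\mathcal T)\le C\mathcal D,\qquad E\operatorname{Var}(g_i\mid\mathcal T)\le(1+C)\mathcal D.\tag{5.5}$$

*Step 3: the positions.* Given $\mathcal T$, all marks in $z$ lie in $[-1,1]$ with probability at least $\lambda([-1,1])^k>0$. Consider two values of $H_i$ with this property. Their signals agree on the frozen tiles and differ by at most $2$ elsewhere. The corresponding laws of $O^i$ thus have Kullback–Leibler divergence at most $4kM/\sigma^2$. Their common part has mass at least $\frac12\exp(-4kM/\sigma^2)$ (Tsybakov, 2009, Lemma 2.6).

Average over such marks. For any $\mathcal T$ and $\mathcal T'$, the conditional laws of $O^i$ then dominate a common measure of mass at least some fixed $c'>0$. Put $\bar F(\mathcal T)=E(g_i\mid\mathcal T)$. Integrating the inequality

$$(\bar F(\mathcal T)-\bar F(\mathcal T'))^2\le2(g_i-\bar F(\mathcal T))^2+2(g_i-\bar F(\mathcal T'))^2$$

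against this common measure gives

$$c'(\bar F(\mathcal T)-\bar F(\mathcal T'))^2\le2\operatorname{Var}(g_i\mid\mathcal T)+2\operatorname{Var}(g_i\mid\mathcal T').$$

Averaging over independent $\mathcal T,\mathcal T'$ yields $\operatorname{Var}\bar F\le(2/c')E\operatorname{Var}(g_i\mid\mathcal T)$. With (5.5), this proves (5.4). ∎

**Proof of Theorem 3.1.**

(a) Necessity follows from Lemmas 4.1 and 4.2. For sufficiency with $\rho=0$, we have $\nu=\gamma$ by Theorem 3.2(c), and independent observations suffice.

For $\rho>0$, choose $n_j$ with $n_{j-1}/n_j\to0$ and $n_0=0$. Take independent rows from Lemma 4.3, of lengths $n_j$. For $n_{j-1}<t\le n_j$, let $(X_t,e_t)$ be the $t$-th pair of the $j$-th row. Put $Y_t=r(X_t)+e_t$, or $Y_t=e_t$ in the sum problem.

The observations are identically distributed, and $\tilde\rho(1)\le\rho$ by F2. At $n=n_j$, the first $n_{j-1}$ terms of $\sum_t\xi_{nt}$ have a sum with variance $O(n_{j-1}/n_j)$, by F1. The same holds for the $j$-th row. Hence $T_{n_j}$ converges in law to $\nu$, by Lemmas 4.1 and 4.3.

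(b) Let $k_n\to\infty$ so slowly that $k_n^2=o(n)$ and

$$k_n^4\,nE\xi_{n1}^21_{\{|\xi_{n1}|>k_n^{-3}\}}\to0.$$

Divide the $n$-th row into blocks of length $k_n^2$ separated by gaps of length $k_n$. Only $o(n)$ terms lie outside the complete blocks, so their sum is negligible by F1. A block sum $\eta$ satisfies

$$\eta^21_{\{|\eta|>\epsilon\}}\le k_n^4\sum_{t\in\text{block}}\xi_{nt}^21_{\{|\xi_{nt}|>\epsilon/k_n^2\}}.$$

Thus the block sums satisfy Lindeberg's condition. Their coefficient $\tilde\rho(1)$ is at most the coefficient $\tilde\rho(k_n)$ of the observations. The sum of their variances is bounded by F1, and it tends to some $c^2$ along a further subsequence. If $c=0$, the limit is $0$ by F1. Otherwise divide by $c$ and apply Lemma 4.2. ∎

**Proof of Theorem 3.2.**

(a) The variables $Z+G$ and $Z-G$ have the same law, and their maximal correlation is at most $\rho$. Since $E|G|1_{\{|G|>|u|\}}=2\varphi(u)$,

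$$\begin{aligned}2(1-\rho)\operatorname{Var}g(Z+G)&\le E\big(g(Z+G)-g(Z-G)\big)^2\\&\le E\Big[2|G|\int_{-|G|}^{|G|}g'(Z+u)^2du\Big]=4Eg'(Z+G)^2 .\end{aligned}$$

This proves (a). In particular, $EZ^2\le(1+\rho)/(1-\rho)$.

(b) We use a bound familiar from the study of Gaussian resampling chains; see Chen, Chewi, Salim and Wibisono (2022) and Chen, Liu and Yang (2026). Put $\kappa=C_P(\nu_0)$ and $p=\cos^2\theta$. We can write

$$U_\theta=\sqrt p\,Z_0+G_1,\qquad V_\theta=\sqrt{1-p}\,Z_0+G_2,$$

with independent $Z_0\sim\nu_0$ and $G_1,G_2\sim\gamma$.

For $F(z)=Eg(\sqrt p\,z+G_1)$, the Cauchy–Schwarz inequality gives $F'(z)^2\le p\operatorname{Var}g(\sqrt p\,z+G_1)$. So $\rho(Z_0,U_\theta)^2\le\kappa p/(1+\kappa p)$ by the Poincaré inequality and F3. The same bound holds for $V_\theta$ with $1-p$. By F3 again,

$$\rho(U_\theta,V_\theta)^2\le\frac{\kappa^2p(1-p)}{1+\kappa+\kappa^2p(1-p)}\le\Big(\frac\kappa{\kappa+2}\Big)^2\le\rho^2 .$$

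(c) By (b), the centred normal law with variance $(1+\rho)/(1-\rho)$ belongs to $\mathcal L(\rho)$. This gives the lower bound.

For the upper bound we may assume $\rho\le1/2$, so that $EV_\theta^2\le3$. Let $F_a$ be the distribution function of $aZ+(1-a^2)^{1/2}G$, and suppose $\Delta=\|F_1-\Phi\|_\infty>0$. We have

$$F_{\cos\alpha\cos\theta}(z)=E\,\Phi\Big(\frac{z-U_\alpha\cos\theta}{\sin\theta}\Big).$$

The left side is symmetric in $\alpha$ and $\theta$, and $\partial_\alpha U_\alpha=-V_\alpha$. Hence

$$\frac d{d\theta}F_{\cos^2\theta}(z)=2\cot\theta\;E\big[V_\theta\,g(U_\theta)\big],\qquad g(u)=\varphi\Big(\frac{z-u\cos\theta}{\sin\theta}\Big).$$

The function $g$ has total variation less than $1$, and $\int g\,d\gamma=\varphi(z)\sin\theta\le\theta$. The law of $U_\theta$ is within Kolmogorov distance $\Delta$ of $\gamma$. Thus $Eg(U_\theta)^2\le Eg(U_\theta)\le\theta+\Delta$.

Since $V_\theta$ is centred, the derivative above is at most $2\sqrt3\,\rho\,\theta^{-1}(\theta+\Delta)^{1/2}$ in absolute value. Integrate from $\theta_0$ to $\pi/2$ and use $F_0=\Phi$ to get

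$$\|F_{\cos^2\theta_0}-\Phi\|_\infty\le C\rho\big(1+\sqrt\Delta\log(2/\theta_0)\big).$$

Write $\Delta(W)$ for the Kolmogorov distance between the law of $W$ and $\gamma$. Lemma 1 of Bolthausen (1982) gives $\Delta(Z)\le2\Delta(Z+\eta)+C\|\eta\|_2$ for $\eta$ independent of $Z$. Take $\eta=a^{-1}(1-a^2)^{1/2}G$ with $a=\cos^2\theta_0$, and rescale by $a$. For $\theta_0\le1/2$ this gives

$$\Delta\le2\|F_{\cos^2\theta_0}-\Phi\|_\infty+C_0\theta_0,$$

with an absolute constant $C_0\ge1$. Choose $\theta_0=\Delta/(2C_0)$. Since $\sqrt\Delta\log(4C_0/\Delta)$ is bounded on $(0,1]$, we obtain $\Delta\le C\rho$.

(d) Let $\mu$ be supported in $[-m,m]$ and put $A=\sqrt2e^{m^2/2}$. By symmetry we may assume $\theta\ge\pi/4$. For $|z|\le m$, the law $N(z\cos\theta,\sin^2\theta)$ is at most $A\gamma$. So the law of $U_\theta$ is at most $(1-a+aA)\gamma$. The joint law of $(U_\theta,V_\theta)$ is at least $(1-a)\gamma\otimes\gamma$. Therefore

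$$E\big(g(U_\theta)-\tilde g(V_\theta)\big)^2\ge(1-a)\operatorname{Var}_\gamma g\ge\frac{1-a}{1-a+aA}\operatorname{Var}g(U_\theta).$$

Minimizing over $\tilde g$ gives $R^2\le aA/(1-a+aA)$. ∎

**Proof of Theorem 3.3.**

*(a), regression problem.* Apply Lemma 4.4 with $s_1^2=s^2-1$, and let $\Theta_1,\Theta_2,\dots$ be independent copies of the signal. Choose $n_j$ so that $h_{n_j}$ decreases and $h_{n_{j+1}}/h_{n_j}\to0$. For $j\ge1$ put

$$A_j=\{u:h_{n_{j+1}}<|u-x|\le h_{n_j}\}.$$

Let $A_0$ be the rest of $\mathbb R^d$, and put $p_j=\int_{A_j}f$. Take $n_1$ large, so that $p_0>0$. With independent $X_t$ of density $f$ and independent $G_t\sim\gamma$, define

$$Y_t=r(X_t)+G_t+\sum_{j\ge1}a_j1_{A_j}(X_t)\,\Theta_j(t/n_j),\qquad a_j=\Big(n_j\int_{A_j}w_{n_j}f\Big)^{-1}.$$

Here $a_j$ has order $(n_jh_{n_j}^d)^{-1/2}$. Hence $a_j\to0$ and $n_jp_ja_j^2$ is bounded. The sequence is strictly stationary, has regression function $r$, and satisfies A3 with $v(x)=1$.

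To bound $\tilde\rho(1)$, we generate the same process in another way. Take independent sequences $O^{(j)}$ as in Lemma 4.5, with $\sigma=1$ and parameters $n_j$, $a_j$ and $q_j=p_j/(p_0+\dots+p_j)$. Since $q_j\le p_j/p_0$, one bound $M$ serves for all $j$, and $\sum q_j<\infty$.

Let $J_t$ be the largest $j$ with $B_t^{(j)}=1$, or $0$ if there is none. A telescoping product gives $P(J_t=j)=p_j$. Draw $X_t$ from $f$ conditioned on $A_{J_t}$. As the error, use the second coordinate of $O_t^{(J_t)}$, or a new standard normal variable if $J_t=0$. The resulting process has the law defined above. By Lemma 4.5 and F2, it has $\tilde\rho(1)\le\rho_0^2<1$.

Now let $n=n_j$ and consider $\sum_t\xi_{nt}$. The terms with $|X_t-x|\le h_{n_{j+1}}$ have a centred sum with variance $O((h_{n_{j+1}}/h_{n_j})^d)$, by F1. The remaining terms give

$$\sum_tw_n(X_t)1_{A_j}(X_t)G_t+a_j\sum_tw_n(X_t)1_{A_j}(X_t)\Theta_j(t/n).$$

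Given the design and the signals, the first sum is centred normal, with variance tending to $1$ in probability. Given $\Theta_j$, the second has mean $n^{-1}\sum_t\Theta_j(t/n)$, and its expected conditional variance is $O(a_j^2)$. This Riemann sum converges in law to $\nu_1$. So $T_{n_j}$ converges in law to $\nu_1*\gamma=\nu_0*N(0,s^2)$.

*(a), sum problem.* Here we separate the signals by frequency. Apply Lemma 4.4 with $s_1^2=s^2-1/4$. With independent signals and independent standard Gaussian white noises, put

$$O_t^{(j)}=\tfrac12G_t^{(j)}+n_j^{-1/2}\Theta_j(t/n_j)\quad(j\ge1),\qquad O_t^{(0)}=\tfrac12G_t^{(0)}+a_0G_t' .$$

For $j\ge1$, Lemma 4.5 with $q=1$ and F1 give $\operatorname{Var}\langle u,O^{(j)}\rangle\le C_2|u|^2$, with $C_2$ independent of $n_j$. These linear forms thus extend to all $u\in\ell^2(\mathbb Z)$.

Choose $n_j$ growing so fast that the bands

$$\Lambda_j=\{\omega:(jn_j)^{-1}<|\omega|\le j/n_j\},\qquad j\ge1,$$

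are disjoint subsets of $[-\pi,\pi]$ with $\sum_j|\Lambda_j|/(2\pi)\le1/(2C_2+2)$. Let $\Lambda_0$ be the rest of $[-\pi,\pi]$. Let $\Pi_j$ be the projection of $\ell^2(\mathbb Z)$ onto the frequencies in $\Lambda_j$, and let $\delta_t$ be the $t$-th unit vector. Define

$$Y_t=\sum_{j\ge0}\langle\Pi_j\delta_t,O^{(j)}\rangle .$$

The series converges in $L^2$ to a centred, strictly stationary sequence. Its variance is less than $1$ when $a_0=0$, so we can choose $a_0$ to make it $1$.

Let $\mathcal H$ be generated by $G'$ and all the marked tiles. Lemma 4.5 and F2 give $\rho(\mathcal H,Y)<1$; for $j=0$ the maximal correlation is $a_0(a_0^2+1/4)^{-1/2}$. Moreover, $Y$ is the sum of an $\mathcal H$-measurable sequence and $\frac12\sum_j\Pi_jG^{(j)}$. The latter is a Gaussian white noise independent of $\mathcal H$. So the $Y_t$ are conditionally independent given $\mathcal H$, and $\tilde\rho(1)<1$ by F3.

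Let $u=n_j^{-1/2}1_{[1,n_j]}$. The bound $|\hat u(\omega)|^2\le\min\big(n_j,\pi^2/(n_j\omega^2)\big)$ gives $|(I-\Pi_j)u|^2=O(1/j)$. The variable

$$T_{n_j}-\langle u,O^{(j)}\rangle=\sum_{i\ne j}\langle\Pi_iu,O^{(i)}\rangle-\langle(I-\Pi_j)u,O^{(j)}\rangle$$

therefore has variance $O(1/j)$. Finally, $\langle u,O^{(j)}\rangle$ converges in law to $\nu_1*N(0,1/4)=\nu_0*N(0,s^2)$.

*(b)* This follows from (a), Theorem 3.1(a) and Theorem 3.2(a).

*(c)* Let $\nu$ be a stationary limit law, and let $\rho=\tilde\rho(1)<1$. Along a further subsequence, the sums $\sum_{t\le n\tau}\xi_{nt}$, for rational $\tau\ge0$, converge jointly in law to variables $W(\tau)$. The process $W$ has stationary increments, and $E(W(\tau)-W(\tau'))^2\le C|\tau-\tau'|$ by F1. By F4, its increments over disjoint finite unions of intervals have maximal correlation at most $\rho$.

Each $D(\tau)=W(\tau+1)-W(\tau)$ has law $\nu$. Suppose that $\nu\{z\}=a>0$. For every $\epsilon>0$,

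$$P(D(0)=z,\ D(\tau)\ne z)\le P(|D(\tau)-D(0)|>\epsilon)+\nu\{y:0<|y-z|\le\epsilon\}.$$

Hence the left side tends to $0$ as $\tau\to0$.

Fix $m$, let $\tau<1/m$, and put $E_i=\{D(i\tau)=D((i-1)\tau)\}$ for $1\le i\le m$. Then $\liminf_{\tau\to0}P(\bigcap E_i)\ge a$. These events have a common probability $p(\tau)$, and they depend on increments over disjoint sets. By F1,

$$P\Big(\bigcap E_i\Big)(1-p(\tau))^2\le\operatorname{Var}\Big(\frac1m\sum1_{E_i}\Big)\le\frac Cm .$$

Since $m$ is arbitrary, $p(\tau)\to1$.

The two coordinates of the tight pair $\tau^{-1/2}\big(W(\tau),\,W(1+\tau)-W(1)\big)$ are thus equal with probability tending to $1$. Any weak limit has the form $(A,A)$ and has maximal correlation at most $\rho$. So $A$ is constant. However, the law of $\tau^{-1/2}W(\tau)$ has $R\le\rho$ by Lemma 4.2, and this bound passes to the law of $A$ by F4. A point mass has $R=1$, which is a contradiction. ∎

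**Proof of Theorem 3.4.**

We add white noise to a scale-invariant Poisson sum of pulses. Sums of pulses were used to build self-similar processes by Cioczek-Georges and Mandelbrot (1996).

Let $\chi=1_{[0,1/2)}-1_{[1/2,1)}$. For $z=(y,m)\in\mathbb R\times(0,\infty)$, put $\chi_z(u)=m^{-1/2}\chi((u-y)/m)$. Let $\mu(dz)=c\,m^{-2}dy\,dm$. Plancherel's theorem gives Calderón's identity

$$\int\langle\phi,\chi_z\rangle^2\mu(dz)=\kappa\|\phi\|_2^2,\qquad\kappa=c\int_0^\infty|\hat\chi(\omega)|^2\frac{d\omega}\omega<\infty,\tag{5.6}$$

for real $\phi\in L^2(\mathbb R)$. Choose $c>0$ so that $2\kappa\le\rho$.

Let $N$ be a Poisson process with intensity $\mu$, and let $(G_t)$ be an independent standard Gaussian white noise. Define

$$J_t=\int\langle1_{[t-1,t)},\chi_z\rangle\,(N-\mu)(dz),\qquad Y_t=\frac{G_t+J_t}{\sqrt{1+\kappa}} .$$

By (5.6), the $Y_t$ are centred and uncorrelated, with variance $1$. The measure $\mu$ is invariant under $(y,m)\mapsto(y+1,m)$, which gives strict stationarity. It is also invariant under $(y,m)\mapsto(ny,nm)$, and

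$$\langle n^{-1/2}1_{[0,n)},\chi_{(ny,nm)}\rangle=\langle1_{[0,1)},\chi_{(y,m)}\rangle.$$

Hence $n^{-1/2}\sum_{t\le n}Y_t\overset d=Y_1$. The integrand of $J_1$ is bounded and square integrable, so all moments are finite. The fourth cumulant $\int\langle1_{[0,1)},\chi_z\rangle^4d\mu$ of $J_1$ is positive, so $Y_1$ is not normal.

It remains to bound $\tilde\rho(1)$. Let $g$ be a bounded function of $(G_t+J_t)_{1\le t\le n}$, and let $F=E(g\mid N)$. Given $N$, expand $g$ in Hermite polynomials of $(G_1,\dots,G_n)$, with symmetric coefficient tensors $g_l$. Then

$$\operatorname{Var}(g\mid N)=\sum_{l\ge1}l!\,|g_l|^2.$$

Adding a point $z$ to $N$ shifts $(J_t)_{t\le n}$ by the vector $\psi_z=(\langle1_{[t-1,t)},\chi_z\rangle)_{t\le n}$, which satisfies $|\psi_z|\le1$. The resulting change in $F$ is

$$D_zF=\sum_{l\ge1}\langle g_l,\psi_z^{\otimes l}\rangle .$$

Apply the Cauchy–Schwarz inequality in $l-1$ of the tensor indices and (5.6) in the remaining one. This gives $\int\langle g_l,\psi_z^{\otimes l}\rangle^2d\mu\le\kappa|g_l|^2$. Therefore

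$$\int(D_zF)^2d\mu\le\kappa\Big(\sum_{l\ge1}|g_l|\Big)^2\le\kappa(e-1)\operatorname{Var}(g\mid N).$$

The Poincaré inequality for Poisson processes states that $\operatorname{Var}F\le E\int(D_zF)^2d\mu$ (Last and Penrose, 2018, Chapter 18). By F3, it follows that $\rho(N,(Y_1,\dots,Y_n))^2\le2\kappa$ for every $n$. The $Y_t$ are conditionally independent given $N$, so F3 gives $\tilde\rho(1)\le2\kappa\le\rho$. ∎
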